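# Shorter paths on the fractional stable set polytope

Claude

*Autonomous unpublished manuscript*

**Abstract** The *fractional stable set polytope* of a graph $G$ with $n$ nodes consists of the vectors $x\in[0,1]^n$ with $x_u+x_v\le 1$ for every edge $uv$. Michini and Sassano proved that its combinatorial diameter is at most $n$. We show that, if $G$ is connected, the diameter is at most $\lfloor(5n+3)/8\rfloor$. It follows that the largest diameter over all graphs with $n\ge2$ nodes, none of them isolated, is exactly $\lfloor 2n/3\rfloor$. The proof rests on a scheduling argument, which also gives the sharp bound $\lceil n/2\rceil$ for the stable set polytope of a connected graph. For every graph, we further show that the bound $n$ holds for monotone paths to a unique optimum.

**Keywords** Polytope · Diameter · Monotone path · Stable set problem

**Mathematics Subject Classification** 90C27 · 90C35 · 90C57 · 52B05

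## 1 Introduction

The *distance* between two vertices of a polytope is the least number of edges in a path joining them, and the *combinatorial diameter* is the largest such distance. The Hirsch bound on the diameter, that is, the number of facets minus the dimension, fails in general [11,17]. It holds for $(0,1)$-polytopes, whose diameter is at most their dimension $d$ [13]. Half-integral polytopes in $[0,1]^d$ have diameter at most $\lfloor 3d/2\rfloor$ [8] and monotone diameter at most $3d$ [5]. More precise results are available for particular relaxations, such as the fractional matching polytope [16].

For the *fractional stable set polytope* $\mathrm{FSTAB}(G)$ of a graph $G$ with $n$ nodes, Michini and Sassano [12] proved that the diameter is at most $n$, and deduced the Hirsch bound. Kafer, Pashkovich and Sanità [10] studied its circuit diameter, where steps need not follow edges. Del Pia and Xu [9] recently obtained the bound $n$ for the standard relaxation of the Boolean quadric polytope, which has $\mathrm{FSTAB}(G)$ as a face. To our knowledge, $n$ has remained the best bound for $\mathrm{FSTAB}(G)$, also for connected graphs. The diameter of the stable set polytope $\mathrm{STAB}(G)$ is at most the stability number of $G$ [1], which can be $n-1$ in a connected graph. Shortest paths on $\mathrm{STAB}(G)$ are hard to compute [6].

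Our main result is that, for every connected graph $G$,
$$d(\mathrm{FSTAB}(G))\le\left\lfloor\frac{5n+3}{8}\right\rfloor ,$$
where $d(\cdot)$ denotes the diameter. As a corollary we determine the worst case over all graphs with $n$ nodes of which $z$ are isolated: it is exactly $z+\lfloor 2(n-z)/3\rfloor$. We also prove that $d(\mathrm{STAB}(G))\le\lceil n/2\rceil$ for connected $G$, which is sharp for every $n$. We do not determine the worst case of $\mathrm{FSTAB}(G)$ over connected graphs: for $n\ge5$ it lies between $\lfloor n/2\rfloor+1$ and our upper bound. In a different direction, we show that the bound of [12] holds for monotone paths, and on every face with $n$ replaced by the dimension of the face.

As in [9], we round the fractional nodes of a vertex one component at a time, by a step that goes back to [12,15]. The gain comes from moving nodes on which the two end vertices already agree, so that many changes can share one step.

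Throughout, $G=(V,E)$ is a simple graph with $n=|V|\ge1$. Graphs have *nodes* and polytopes have *vertices*. We call $U\subseteq V$ connected or bipartite if the induced subgraph $G[U]$ is. We write $\mathrm{co}(U)$ for the number of components of $G[U]$, and $N(U)$ for the set of nodes outside $U$ with a neighbor in $U$.

In Sect. 2 we describe vertices and edges of $\mathrm{FSTAB}(G)$. Sect. 3 treats monotone paths and is not needed later. In Sect. 4 we bound distances between stable sets, and in Sect. 5 we estimate the cost of the fractional nodes. The diameter bounds are proved in Sect. 6.

## 2 Vertices and edges of the fractional stable set polytope

Let
$$\mathrm{FSTAB}(G)=\{x\in[0,1]^V:\ x_u+x_v\le1\ \ \forall\, uv\in E\},$$
and let $H(x)=\{v\in V:x_v=\frac12\}$. An edge $uv$ is *tight* at $x$ if $x_u+x_v=1$.

**Theorem 1** (Balinski [2], Nemhauser and Trotter [14]) *A point $x\in\mathrm{FSTAB}(G)$ is a vertex if and only if it is $(0,\frac12,1)$-valued and every component of $H(x)$ is nonbipartite.*

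**Definition 1** Let $x,y$ be vertices. Consider the graph on the nodes $v$ with $x_v\ne y_v$ whose edges are those tight at both $x$ and $y$. Its components are the *classes* of $(x,y)$, and $\kappa(x,y)$ is their number. For a class $Q$, the vector $g^Q$ equals $y-x$ on $Q$ and is zero elsewhere.

We denote by $F(x,y)$ the smallest face containing $x$ and $y$.

**Lemma 1** *We have $\dim F(x,y)\ge\kappa(x,y)$. If one of $H(x)$, $H(y)$ contains the other, then equality holds, and the affine hull of $F(x,y)$ consists of the points $x+\sum_Q t_Qg^Q$.*

*Proof* The affine hull is defined by the constraints that hold with equality at both $x$ and $y$. Such a bound involves a node outside the classes. Such an edge lies in one class or meets no class. Hence all points $x+\sum t_Qg^Q$ belong to the hull.

Suppose that $H(x)\subseteq H(y)$. The odd cycles in the components of $H(x)$ fix all nodes of $H(x)$ to $\frac12$, and the bounds fix the other nodes outside the classes. On each class, one coordinate determines all the others. The case $H(y)\subseteq H(x)$ is symmetric. □

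Thus adjacent vertices have exactly one class, and the converse holds when $H(x)$ and $H(y)$ are nested.

*Remark 1* The polytope $\mathrm{FSTAB}(G)$ is the product of the polytopes of the components of $G$. Its diameter is therefore the sum of their diameters.

## 3 Monotone paths

**Theorem 2** *Let $F$ be a face of $\mathrm{FSTAB}(G)$, and let $c\in\mathbb R^V$ have a unique maximizer $y$ on $F$. From every vertex $x$ of $F$ there is a path to $y$ in $F$, with at most $\kappa(x,y)\le\dim F\le n$ edges, along which the objective $c$ strictly increases.*

*Proof* It suffices to find, for $x\neq y$, a neighbor $x'\in F(x,y)$ of $x$ with $cx'>cx$ and $\kappa(x',y)<\kappa(x,y)$. A class is of *type 1* if $x$ and $y$ are both integer on it, of *type 2* if $y=\frac12$ on it, and of *type 3* if $x=\frac12$ on it. Every class has one of these types.

Suppose that $y-\varepsilon g^Q$ is infeasible for all small $\varepsilon>0$. Then some edge $uv$, with $v\in Q$, $u\notin Q$ and $x_v>y_v$, is tight at $y$ but not at $x$. This forces $(x_v,y_v)=(\frac12,0)$ and $(x_u,y_u)=(0,1)$. So, unless $Q$ is of type 3 and a class of type 1 exists, $y-\varepsilon g^Q\in F(x,y)$ for small $\varepsilon>0$, and hence $cg^Q>0$. By symmetry, $g^Q$ is a feasible direction at $x$ unless $Q$ is of type 2 and a class of type 1 exists.

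Assume first that all classes are of type 3. Take any neighbor $x'$ of $x$ in $F(x,y)$ with $cx'>cx$. By Lemma 1 and Theorem 1, $x'=x+\sum t_Qg^Q$ with $t_Q\in\{-1,0,1\}$. Since every $cg^Q$ is positive, some $t_Q$ equals $1$. This class disappears and no other class splits, so $\kappa$ decreases.

Otherwise let $Q$ be a class of type 1 if there is one, and a class of type 2 if not. Then $g^Q$ is an improving feasible direction at $x$. It is an edge direction: the bounds and the edges inside $H(x)$ fix all nodes outside $Q$, and the tight edges of $Q$ leave one degree of freedom. Let $x'$ be the other end of this edge. If $x'=y$ on $Q$, we are done. If not, it suffices to find an edge $uv$, with $v\in Q$ and $u\notin Q$, that is tight at $x'$ and at $y$, because $Q$ then merges with another class.

If $Q$ is of type 1, then $x'=\frac12$ on $Q$, and the move was stopped by an edge $uv$ with $v\in Q$, $y_v=1$ and $u\notin Q$. This edge is tight at $x'$ and at $y$.

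If $Q$ is of type 2, then $x'=1-x$ on $Q$, so $Q$ is bipartite. By Theorem 1, there is an edge $uv$ with $v\in Q$ and $u\in H(y)\setminus Q$. It is tight at $y$, hence not at $x$. Therefore $x_v=0$ and $x'_v=1$, and $uv$ is tight at $x'$. □

For monotone paths, connectivity does not lower the coefficient of $n$. In a star, give weight $1$ to each leaf and weight $-n$ to the center. An increasing path from $\mathbf 0$ never uses the center, so it needs $n-1$ steps.

## 4 Flips and roundings

**Definition 2** Two distinct stable sets $S,S'$ differ by a *flip* if $S\triangle S'$ is connected. A stable set $S$ contained in a connected set $C$ is *weakly connected* in $C$ if $S\ne\emptyset$ and the edges of $G[C]$ meeting $S$ form a connected spanning subgraph of $G[C]$.

Flips are the edges of $\mathrm{STAB}(G)$ [7]. Weakly connected stable sets are studied in [4]. Any two stable sets $S,T$ are joined by $\mathrm{co}(S\triangle T)$ flips, one for each component of $S\triangle T$ (see [6]).

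*Remark 2* Theorem 1 and Lemma 1 show that the following operations turn a vertex $x$ into an adjacent vertex.

(i) *Rounding*: on a component $C$ of $H(x)$, replace $x$ by the incidence vector of a weakly connected stable set of $C$.

(ii) Perform a flip inside a set $U$ such that $x$ is integer on $U$ and zero on $N(U)$.

**Lemma 2** *Let $U\subset V$ and $b\in V\setminus U$. For a stable set $S\subseteq U$, let $S^+=S\cup\{b\}$ if $b$ has no neighbor in $S$, and $S^+=S$ otherwise.*

(i) *If $S$ and $S'$ differ by a flip, so do $S^+$ and $S'^+$.*

(ii) *If $S$ is weakly connected in $U$ and $b\in N(U)$, then $S^+$ is weakly connected in $U\cup\{b\}$.*

(iii) *Every node of a connected set belongs to a weakly connected stable set of that set.*

*Proof* If $b\in S^+\triangle S'^+$, then $b$ has a neighbor in $S\triangle S'$. This proves (i). If $b\in N(U)$, some edge between $b$ and $U$ meets $S^+$, which proves (ii). For (iii), start from the given node and apply (ii) repeatedly. □

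The next theorem allows us to connect components of $S\triangle T$ through other nodes, at the cost of one flip for each node used. Its proof employs the spanning tree structure of extreme solutions to systems of difference constraints, as in [3].

**Theorem 3** *Let $S,T$ be stable sets, let $D=S\triangle T$, and let $D\subseteq R\subseteq V$. Then $S$ can be turned into $T$ by at most $|R\setminus D|+\mathrm{co}(R)$ flips.*

*Proof* We may assume $R=V$. Indeed, given a sequence of flips in $G[R]$ from $S\cap R$ to $T\cap R$, we can add the nodes of $(S\cap T)\setminus R$ one at a time by Lemma 2(i).

Let $W=V\setminus(S\cup T)$, and number its nodes by distinct integers $\nu(v)\in\{1,\dots,n\}$. We introduce *events*: an exit $v^-$ for each $v\in S\cup W$, and an entry $v^+$ for each $v\in T\cup W$. A *schedule* assigns a real time $\tau$ to each event, subject to
$$\tau(v^+)\ge\tau(v^-)+1\quad(v\in S\cap T),\qquad \tau(v^-)\ge\tau(v^+)+1\quad(v\in W),\tag{1}$$
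and
$$\tau(v^+)\ge\tau(u^-)\tag{2}$$
for every ordered pair $(u,v)$ of adjacent nodes such that $u\in S$, or $v\in T$, or $u,v\in W$ and $\nu(u)<\nu(v)$. The events in (2) exist because $S$ and $T$ are stable. A schedule exists: let the nodes of $S$ exit at time $0$, let those of $T$ enter at time $n+1$, and let $v\in W$ enter at time $\nu(v)$ and exit at time $\nu(v)+1$.

View the constraints as edges between events. Every edge of $G$ gives a constraint (2), and the two events of a node outside $D$ are joined by (1). So this graph has $\mathrm{co}(V)$ components. Choose a schedule for which the subgraph of constraints holding with equality has the fewest components. If a constraint left one of these components, we could shift all times in the component until some constraint leaving it held with equality, contradicting the choice. Hence the subgraph has $\mathrm{co}(V)$ components.

Delete from this subgraph the constraints (1), of which there are at most $|V\setminus D|$. At most $|V\setminus D|+\mathrm{co}(V)$ components remain, and we call them *groups*. The events of a group are simultaneous, and their nodes form a connected set.

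Let $S_t$ consist of the nodes $v\in S$ with $t<\tau(v^-)$, the nodes $v\in T$ with $t\ge\tau(v^+)$, and the nodes $v\in W$ with $\tau(v^+)\le t<\tau(v^-)$. By (2), $S_t$ is stable. As $t$ grows, $S_t$ passes from $S$ to $T$. By (1), the nodes that change at time $t$ are exactly those of the groups scheduled at $t$. So this change takes at most as many flips as there are such groups. □

**Corollary 1** *If $G$ is connected, then $d(\mathrm{STAB}(G))\le\lceil n/2\rceil$. In particular, $d(\mathrm{FSTAB}(G))\le\lceil n/2\rceil$ if $G$ is connected and bipartite. Equality holds when $G$ is a path.*

*Proof* The choices $R=D$ and $R=V$ give the bound $\min\{|D|,n-|D|+1\}\le\lceil n/2\rceil$. For bipartite $G$ the two polytopes coincide. In a path, a flip changes the size of a stable set by at most one, and there are stable sets of sizes $0$ and $\lceil n/2\rceil$. □

**Definition 3** Let $C$ be connected and let $I\subseteq C$ be stable. The *price* $p_C(I)$ is one plus the least number of flips in $G[C]$ leading to $I$ from a weakly connected stable set of $C$. The *cells* of $I$ are the components of the spanning subgraph of $G[C]$ formed by the edges that meet $I$.

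By Remark 2, a component $C$ of $H(x)$ can be turned into $I$ in $p_C(I)$ steps. The first bound below is a version of [12, Corollary 1].

**Lemma 3** *Let $C$ be connected and nonbipartite, and let $I\subseteq C$ be a stable set with $r$ cells. Then $p_C(I)\le r$. If every cell induces a bipartite subgraph of $G$, then $p_C(I)\le r-1$.*

*Proof* We work in $G[C]$. If $r=1$, then $I$ is weakly connected. For $r\ge2$ we show that one flip reduces the number of cells, which gives the first bound.

Take an edge $uv$ joining two cells, so that $u,v\notin I$, and let $Q$ be the cell of $v$. Let $A\subseteq Q\setminus I$ be a maximal stable set such that $v\in A$ and $X=A\cup(N(A)\cap I)$ is connected. Then $X\subseteq Q$, and $I'=I\triangle X$ is a stable set obtained by one flip. The cell $Q'$ of $I'$ containing $v$ contains $X$ and $u$.

We claim that $Q\subseteq Q'$. Otherwise some edge $aw$ of $G[Q]$ with $a\in I$ has exactly one end in $Q'$. This edge does not meet $I'$, so $a\in X$ and $w\notin Q'$. Then $w\notin A\cup N(A)$, and $A\cup\{w\}$ contradicts the maximality of $A$. Since no other cell splits, $I'$ has fewer cells than $I$.

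Now suppose that each cell $Q$ is bipartite. Its color classes are $Q\cap I$ and $Q\setminus I$. Hence $I\triangle Q$ is stable, and this flip merges $Q$ with all adjacent cells. If $r\le2$, then $I$ or $I\triangle Q$ meets every edge, which is impossible because $C$ is nonbipartite. So $r\ge3$, and some cell is adjacent to two others. Flipping it leaves at most $r-2$ cells, whence $p_C(I)\le1+(r-2)$. □

## 5 Blocks and clusters

We shall minimize the number of steps spent on roundings plus the bound of Theorem 3. The following definition allows us to do so on one portion of the graph at a time.

**Definition 4** A *block* is a connected set $B$ with a nonempty finite list of *options* $(D,p)$, where $D\subseteq B$ and $p$ is a nonnegative integer. Attach to $G[B]$ a finite set $P$ of new *pendant nodes*, each adjacent to exactly one node of $B$. In the resulting graph, let
$$\gamma(B,P)=\min\big\{p+|R\setminus(D\cup P)|+\mathrm{co}(R)\big\},$$
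where the minimum is over all options $(D,p)$ and all $R$ with $D\cup P\subseteq R\subseteq B\cup P$. For $\lambda\in[0,1]$, a number $\omega$ is a *$\lambda$-weight* of $B$ if
$$\gamma(B,P)\le\omega+\lambda|P|+1-\lambda\qquad\text{for every such }P.$$

A connected union of disjoint blocks is again a block. Its options are obtained by choosing one option in each block, taking the union of the sets $D$ and adding the numbers $p$.

**Lemma 4** *If a connected set is partitioned into blocks, then the sum of $\lambda$-weights of these blocks is a $\lambda$-weight of the set.*

*Proof* By induction, it suffices to consider two blocks $B_1,B_2$ with weights $\omega_1,\omega_2$, joined by an edge $v_1v_2$ with $v_i\in B_i$. Let $P_i$ be the pendant nodes attached to $B_i$. Put $a_i=\gamma(B_i,P_i)$ and $b_i=\omega_i+\lambda|P_i|$, so that $a_i\le b_i+1-\lambda$.

If for both $i$ some minimizer has $v_i\in R$, then the union of these minimizers saves a component. Its cost is at most $a_1+a_2-1\le b_1+b_2+1-\lambda$.

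Otherwise, say, no minimizer for $B_1$ has $v_1\in R$. Attaching a further pendant node to $v_1$ then raises the minimum to at least $a_1+1$. Thus $a_1+1\le b_1+\lambda+(1-\lambda)$, and $a_1+a_2\le b_1+b_2+1-\lambda$. □

*Remark 3* A single node $v$ with the option $(\{v\},0)$ has $\gamma=1$, so it has $\lambda$-weight $\lambda$. With the option $(\emptyset,0)$ it has $\gamma\le\min\{|P|,2\}$, so it has $\lambda$-weight $1-\lambda$.

We now fix two vertices $x,y$ and group their fractional nodes into blocks.

**Definition 5** The components of $H(x)$ are the *$x$-parts*, and those of $H(y)$ are the *$y$-parts*. A set that is both counts as two parts. The nodes of $H(x)\cap H(y)$ are *shared*, and the other nodes of the parts are *private*. A *piece* is a component of $H(x)\cap H(y)$. Each piece lies in one $x$-part and one $y$-part, so the pieces are the edges of a multigraph on the parts. A *cluster* is the union of the parts in one component of this multigraph.

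Every part has at least three nodes. A neighbor of a piece is never shared, and it has value at most $\frac12$ in both $x$ and $y$. A *shared triangle* is a cluster that is a triangle of shared nodes.

The options of a cluster $K$ are as follows. Choose a stable set $S_C\subseteq C$ for each part $C$ of $K$. Let $S$ be the union of the sets chosen for the $x$-parts and of $\{v\in K:x_v=1\}$. Define $T$ in the same way from $y$. Both sets are stable, and the resulting option is
$$(D,p)=\Big(S\triangle T,\ \sum_Cp_C(S_C)\Big).$$

In the rest of this section, $K$ is a cluster with $k$ parts and $M$ is its multigraph. We let $P$ be a set of pendant nodes, and write $s=|K|+|P|$ and $\gamma=\gamma(K,P)$. Deleting an edge that lies in no part preserves the options and does not decrease $\gamma$. We may therefore make the following assumption.

**Assumption 5.1** $V=K$, and every edge of $G$ lies in a part.

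An *end triangle* is a triangle $t_1t_2t_3$ such that $t_1,t_2$ are shared and $K\setminus\{t_2,t_3\}$ is connected and has at least two nodes.

**Lemma 5** *We have $2\gamma\le s+k+1$. If $K$ has an end triangle, then $2\gamma\le s+k$.*

*Proof* Let $\Gamma$ be the graph on $K\cup P$. We shall choose every $S_C$ weakly connected, so that $p=k$. Put $D^+=D\cup P$. Suppose that $\Gamma[D^+]$ contains a forest with $f$ edges, and that $O$ is a set of nodes outside $D^+$ with $\Gamma-O$ connected. The choices $R=D^+$ and $R=(K\cup P)\setminus O$ give
$$\gamma\le k+|D^+|-f,\qquad\gamma\le k+s-|O|-|D^+|+1.$$
Hence $2\gamma\le s+2k+1-(f+|O|)$. We need $f+|O|\ge k$ in general, and $f+|O|\ge k+1$ if there is an end triangle. We use Lemma 2(iii) to prescribe one node of each $S_C$. Note that an edge with one end in $S$ and the other in $T$ has both ends in $D$.

*Propagation.* Let a piece $Z$ join a part $C$, for which $S_C$ has been chosen, to a part $C'$, for which it has not. Pick $z\in Z$. If $z\in S_C$, let $S_{C'}$ contain a neighbor of $z$. Otherwise $z$ has a neighbor in $S_C$, and we let $S_{C'}$ contain $z$. In both cases we obtain an edge of $G[D]$ at $z$, whose other end is in $Z$ or is private.

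We shall choose the sets of one or two parts first, together with an initial forest. We then propagate along a spanning tree of $M$, through pieces that avoid the initial forest. Each node $z$ picked in this way lies on only one of the selected edges. So the selected edges form a forest.

For the first bound, let $v$ be a node such that $\Gamma-v$ is connected. Then $K\setminus\{v\}$ is connected.

*Case 1: $v$ has a shared neighbor $u$.* Let $Z_0$ be the piece of $u$, and let $u'$ be a neighbor of $u$ in $K\setminus\{v\}$. One of the two parts containing $Z_0$ contains $u'$. Let its stable set contain $u'$, and let the stable set of the other part contain $u$. Then $u,u'\in D$. Propagate along the remaining $k-2$ edges of a spanning tree of $M$ that contains $Z_0$. Put $uu'$ in the forest. If $v\in D^+$, add $uv$ as well, and otherwise let $O=\{v\}$. The nodes $u,u',v$ lie in no piece other than $Z_0$, and $f+|O|=k$.

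*Case 2: $v$ has no shared neighbor.* Then $v$ has a private neighbor $u$, say in an $x$-part $C$. Let $S_C$ contain $u$ if $y_u=0$, and a neighbor of $u$ if $y_u=1$. Then $u\in D$. If $v$ is shared, then $\{v\}$ is a piece. This piece is not a bridge of $M$, since otherwise $v$ would separate $K$ by Assumption 5.1. So we can propagate from $C$ along a spanning tree of $M$ whose pieces avoid $v$. Add $uv$ to the forest if $v\in D^+$, and otherwise let $O=\{v\}$. Again $f+|O|=k$.

Finally, let $t_1t_2t_3$ be an end triangle. We select an edge $uu'$ of $G$, with $u$ shared, and two further nodes $v_1,v_2$.

- If both $t_2$ and $t_3$ carry pendant nodes, take $u=t_2$, $u'=t_3$, and one pendant node at each.
- If exactly one of them does, call it $u'$. Take $u=t_1$, a pendant node at $u'$, and the remaining node of the triangle.
- If neither does, take $u=t_1$, a neighbor $u'$ of $t_1$ outside the triangle, and $\{v_1,v_2\}=\{t_2,t_3\}$.

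In each case every $v_i$ is adjacent to $u$ or $u'$, and deleting any subset of $\{v_1,v_2\}$ leaves $\Gamma$ connected. The four nodes lie in no piece other than that of $u$. We proceed as in Case 1, with each $v_i$ contributing either a forest edge or a node of $O$. This gives $f+|O|=k+1$. □

Lemma 5 is strong when $k$ is small compared with $s$. The next bound covers the opposite case. Call $b\in K$ *removable* if $\{b\}$ is not a piece and every part containing $b$ stays connected and nonbipartite when $b$ is deleted. Then $K\setminus\{b\}$ is a cluster of $G-b$ with $k$ parts, for the restrictions of $x$ and $y$. Call $K$ *reduced* if it has no removable node.

*Remark 4* Let $K$ be reduced, and let $C^\circ$ be a connected nonbipartite subset of a part $C$ that contains all shared nodes of $C$. Then $C^\circ=C$, since otherwise a node of $C$ farthest from $C^\circ$ in $G[C]$ is removable. Moreover, if $K$ is reduced and is a single part or a single piece, then $|K|\neq4$. Indeed, otherwise $K$ contains a triangle and the fourth node is removable.

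**Lemma 6** *Let $K$ be reduced, with $k\ge2$, and not a shared triangle. Then $\gamma\le s-\frac32k+1$. If $K$ has no end triangle, then $\gamma\le s-\frac32k$.*

*Proof* If $K$ is a single piece, then $k=2$ and $|K|\ge5$. Choosing the same weakly connected set for both parts gives $\gamma\le2+|P|\le s-3$. From now on, $K$ is not a piece.

Choose a weakly connected stable set $I_Z$ in each piece $Z$. For a part $C$, let $S_C$ be the union of the sets $I_Z$ with $Z\subseteq C$ and of the nodes of $C$ that have value $1$ in $x$ or $y$. This set is stable, and $S=T$. Taking $R=P$, we get
$$\gamma\le|P|+\sum_Cp_C(S_C).\tag{3}$$

Call a piece $Z\subseteq C$ *loose in $C$* if $I_Z$ has no neighbor in $C\setminus Z$. Call it *odd in $C$* if $Z$ is nonbipartite, or if $Z\cup\{w\}$ is nonbipartite for some $w\in C\setminus Z$ with a neighbor in $I_Z$. Let $\mathrm{val}(Z)$ be $|Z|$ minus the number of parts in which $Z$ is loose. We choose each $I_Z$ so as to maximize $\mathrm{val}(Z)$.

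*Claim (1). Let $C$ contain $\pi_C$ private nodes and $\ell_C$ pieces that are loose in $C$. Then $p_C(S_C)\le\pi_C+\ell_C$, and the inequality is strict if no piece is odd in $C$.*

Each piece of $C$ lies in one cell of $S_C$, and a cell without private nodes is a loose piece. So there are at most $\pi_C+\ell_C$ cells, and Lemma 3 gives the inequality. If equality holds, then no cell has two private nodes, and some cell is nonbipartite. This cell is a piece, or it consists of a private node $w$ and of pieces $Z$ such that $w$ has a neighbor in $I_Z$. Distinct pieces are not adjacent, so one of these pieces is odd in $C$. *End of Claim (1).*

*Claim (2). Every piece $Z$ has $\mathrm{val}(Z)\ge1$, and $\mathrm{val}(Z)\ge2$ if $Z$ is odd in one of its parts. If $Z$ is odd in both of its parts and $\mathrm{val}(Z)=2$, then $Z$ is a triangle, or an edge whose ends have a common neighbor in each of the two parts.*

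Since $Z\ne K$, some node of $Z$ has a neighbor outside $Z$. Putting this node in $I_Z$ shows that $\mathrm{val}(Z)\ge|Z|-1$. If $|Z|=1$, then $Z$ is neither loose nor odd in either part. If $|Z|=2$ and $Z$ is odd in $C$, then its two nodes have a common neighbor in $C$. One of them has a neighbor outside $Z$ in the other part, and taking it as $I_Z$ gives $\mathrm{val}(Z)=2$. If $|Z|\ge3$, then $\mathrm{val}(Z)\ge2$, and equality means that $|Z|=3$ and $Z$ is loose in one part. If $Z$ is also odd in that part, it is a triangle. *End of Claim (2).*

Let $m$ be the number of pieces, and let $e$ be the number of parts in which no piece is odd. Each of the other $k-e$ parts selects one piece that is odd in it. If $q$ pieces are selected twice, then $k-e-q$ pieces are selected in all. By (3) and Claim (1), $\gamma\le s-\sigma$, where $\sigma=e+\sum_Z\mathrm{val}(Z)$. By Claim (2), and since $m\ge k-1$ and $q\le k/2$,
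$$\sigma\ \ge\ e+m+(k-e-q)\ =\ m+k-q\ \ge\ \tfrac32k-1.\tag{4}$$
This proves the first bound.

Suppose that $\sigma<\frac32k$. We show that $K$ has an end triangle. The total slack in (4) is less than $1$. Hence $M$ is a tree, every selected piece $Z$ has $\mathrm{val}(Z)=2$, and the pieces selected twice form a matching of $M$ that misses at most one part. Root $M$ at the missed part, if there is one, and arbitrarily otherwise. Let $C'$ be a deepest part and let $C$ be its parent. All children of $C$ are leaves and must be matched to $C$. So $C'$ is the only child, and the piece $Z$ joining $C$ to $C'$ is selected twice. The part $C'$ contains no other piece, and $C$ contains at most one other piece $Z'$.

By Claim (2), each of $C$ and $C'$ contains a triangle that contains $Z$ and no other shared node. By Remark 4, $C'$ equals its triangle. Let $\Delta$ be the triangle in $C$.

If $Z'$ does not exist, then $C=\Delta$ and $K=C\cup C'$. Since $K\ne Z$, the two triangles share exactly the edge $Z$, and $C'$ is an end triangle.

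Otherwise let $\Pi$ be a shortest path in $G[C]$ from $\Delta$ to $Z'$. By Remark 4, $C=\Delta\cup\Pi\cup Z'$. Let $t_1$ be the first node of $\Pi$ if that node is in $Z$, and any node of $Z$ if not. Write $C'=\{t_1,t_2,t_3\}$ with $t_2\in Z$. Then $C\setminus\{t_2,t_3\}$ is connected and contains $t_1$ and $Z'$. All parts other than $C$ and $C'$ avoid $C'$, and their union is connected and contains $Z'$. So $t_1t_2t_3$ is an end triangle. □

**Theorem 4** *For every cluster $K$ and every $P$ we have $8\gamma\le5s+4$. Moreover, $8\gamma\le5s+3$ unless $K$ is a shared triangle and $|P|=1$.*

*Proof* We use induction on $|K|$.

Let $K$ be a shared triangle. It has the option $(\emptyset,2)$, and the option $(D,2)$ for every pair $D$ of its nodes. Hence $\gamma\le2$ if $P=\emptyset$, $\gamma\le3$ if $|P|\le2$, and $\gamma\le4$ always. These bounds give the statement.

Next, let $b$ be removable, let $K'=K\setminus\{b\}$, and let $u\in K'$ be a neighbor of $b$. By Lemma 2(i) and (ii), every option $(D',p')$ of $K'$ extends to an option $(D,p)$ of $K$ with $D\setminus\{b\}=D'$ and $p\le p'$. Let $j$ be the number of pendant nodes at $b$. Form $P'$ by deleting them and, if $j\ne1$, attaching a new pendant node $b'$ to $u$. Let $s'=|K'|+|P'|$ and $\gamma'=\gamma(K',P')$. We extend a minimizer for $\gamma'$, with set $R'$, as follows.

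- If $j=0$, replace $b'$ by $b$ when $b\in D$, and delete $b'$ otherwise. This gives $\gamma\le\gamma'$, with $s'=s$.
- If $j=1$, add the pendant node of $b$ to $R'$, and add $b$ too when $b\in D$. This gives $\gamma\le\gamma'+1$, with $s'=s-2$.
- If $j\ge2$, replace $b'$ by $b$ and its pendant nodes. This gives $\gamma\le\gamma'+1$, with $s'\le s-2$.

For $j\ge1$, induction yields $8\gamma\le5(s-2)+4+8=5s+2$. For $j=0$, induction applies unless $K'$ is a shared triangle and $P=\emptyset$. In that case $s=4$ and $u$ is adjacent to all other nodes of $K$. Choosing $\{u\}$ for both parts gives $D=\emptyset$ and $\gamma\le2$.

It remains to consider a reduced cluster that is not a shared triangle. If $k=1$, then Lemma 5 gives $\gamma\le\lfloor s/2\rfloor+1$, which suffices for $s=3$ and for $s\ge5$. For $s=4$, Remark 4 shows that $K$ is a triangle with one pendant node, attached to some node $u$. Choose the stable set so that $u\in D$, as in Case 2 of Lemma 5. Then $D\cup P$ is connected, and $\gamma\le2$.

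If $k\ge2$, we write $8\gamma=3(2\gamma)+2\gamma$ and apply Lemmas 5 and 6. Without an end triangle,
$$8\gamma\le3(s+k+1)+2s-3k=5s+3.$$
With an end triangle,
$$8\gamma\le3(s+k)+2s-3k+2=5s+2.\qquad\square$$

## 6 The diameter of the fractional stable set polytope

We now drop Assumption 5.1. We first bound the distance between two vertices in terms of their number of parts.

**Theorem 5** *Let $G$ be connected, let $x,y$ be vertices of $\mathrm{FSTAB}(G)$, and let $k=\mathrm{co}(H(x))+\mathrm{co}(H(y))$. The distance between $x$ and $y$ is at most $(n+k+1)/2$.*

*Proof* Partition $V$ into the clusters and single nodes. A single node $v$ receives the option $(\{v\},0)$ if $x_v\ne y_v$, and $(\emptyset,0)$ otherwise.

Consider an option $(D,p)$ of $V$. Starting from $x$, turn each $x$-part $C$ in succession into its chosen set $S_C$, in $p_C(S_C)$ steps. This is possible by Remark 2, since the nodes of $N(C)$ have value $0$ throughout. Do the same from $y$. After $p$ steps in total we reach the incidence vectors of two stable sets with symmetric difference $D$. By Theorem 3 and Remark 2, the distance between $x$ and $y$ is therefore at most $\gamma(V,\emptyset)$.

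By Lemma 5, a cluster $K$ with $k_K$ parts has $\frac12$-weight $(|K|+k_K)/2$. By Remark 3, single nodes have $\frac12$-weight $\frac12$. Lemma 4 gives $\gamma(V,\emptyset)\le(n+k+1)/2$. □

For the main result we must also absorb the exception in Theorem 4.

**Theorem 6** *If $G$ is connected, then the combinatorial diameter of $\mathrm{FSTAB}(G)$ is at most $\lfloor(5n+3)/8\rfloor$.*

*Proof* Let $x\ne y$ be vertices, and start from the partition in the proof of Theorem 5. All weights below are $\frac58$-weights. By Theorem 4, a shared triangle has weight $2$, and any other cluster $K$ has weight $\frac58|K|$. By Remark 3, a single node $v$ has weight $\frac58$ if $x_v\neq y_v$, and weight $\frac38$ otherwise.

Every shared triangle has a neighbor outside it, because $G$ is connected and $x\ne y$. Such a neighbor $w$ has $x_w=y_w=0$. As long as some shared triangle is unassigned, choose one of its outside neighbors $w$, call $w$ a *center*, and assign to $w$ all unassigned shared triangles adjacent to it.

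If a center receives $t\le2$ triangles, then the total weight of the center and its triangles is $\frac38+2t\le\frac58(3t+1)$.

If a center receives $t\ge3$ triangles, we merge it with them into one block $B$. This block keeps all its options and receives the additional option $(\emptyset,4)$, which we justify below. The new option gives $\gamma(B,P)\le4+|P|$. An old option with $p=2t$ and two nodes of each triangle in $D$, together with $R=B\cup P$, gives $\gamma(B,P)\le3t+2$. As $t\ge3$,
$$8\gamma(B,P)\le5(4+|P|)+3(3t+2)\le5(3t+1)+5|P|+3.$$
So $B$ has weight $\frac58|B|$.

The total weight is now at most $\frac58n$, and Lemma 4 gives $\gamma(V,\emptyset)\le(5n+3)/8$.

It remains to realize the new options by paths. Starting from $x$, first treat, as in Theorem 5, all $x$-parts outside the blocks that use the new option. Then treat these blocks in the order in which their centers were chosen. When the block with center $w$ is reached, $w$ has value $0$ and its only fractional neighbors lie in its own triangles. Indeed, the triangles assigned to later centers are not adjacent to $w$.

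Let $A$ be the set of neighbors of $w$ that currently have value $1$. Set $w$ and all nodes of $A$ to $\frac12$. By Theorem 1 and Lemma 1, this gives an adjacent vertex. Its fractional component containing $w$ consists of $w$, $A$ and the triangles of $w$. Round this component to the weakly connected stable set formed by $A$ and one neighbor of $w$ in each triangle. These two steps make the triangles integer and restore all other values.

Proceed in the same way from $y$, choosing the same node in each triangle. The block has used four steps, and the two resulting stable sets agree on it. So it realizes the option $(\emptyset,4)$. As in Theorem 5, the distance between $x$ and $y$ is at most $\gamma(V,\emptyset)$. □

We next give a lower bound for connected graphs.

**Lemma 7** *For every $n\ge5$ there is a connected graph $G$ with $n$ nodes and $d(\mathrm{FSTAB}(G))\ge\lfloor n/2\rfloor+1$.*

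*Proof* Take a clique with $\lceil n/2\rceil\ge3$ nodes, and attach one leaf to each of $\lfloor n/2\rfloor$ of them. Consider a path from $\mathbf 0$ to the vertex with all coordinates $\frac12$. By Lemma 1, each step has a single class. So, when a leaf rises from $0$, either it is the only node that changes, or its neighbor had value $1$ before the step. At most one node of the clique has value $1$, so each step raises at most one leaf from $0$. The first step that makes a clique node positive raises no leaf from $0$. Hence the path has at least $\lfloor n/2\rfloor+1$ steps. □

Thus Theorem 5 is sharp for $k=1$. Together with Corollary 1, Lemma 7 shows that Theorem 6 is sharp for $n\le8$, $n=10$ and $n=12$. We do not know whether the coefficient $\frac58$ is best possible for large connected graphs. Without connectivity, Theorem 6 determines the worst case exactly.

**Corollary 2** *Let $G$ have $n$ nodes, of which exactly $z$ are isolated. Then*
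$$d(\mathrm{FSTAB}(G))\le z+\left\lfloor\frac{2(n-z)}{3}\right\rfloor .$$
*For all $0\le z\le n$ with $n-z\ne1$, some such graph attains the bound. In particular, the largest diameter over all graphs with $n\ge2$ nodes and no isolated node is $\lfloor2n/3\rfloor$.*

*Proof* We have $\lfloor(5j+3)/8\rfloor\le2j/3$ for all $j\ge2$. For $j\ge9$ this holds even without rounding, and for $j=2,\dots,8$ the left-hand side equals $1,2,2,3,4,4,5$. An isolated node contributes $1$ to the diameter. So the bound follows from Theorem 6 and Remark 1.

The polytope of a single edge has diameter $1$. That of a triangle has diameter $2$, since $\mathbf 0$ and $(\frac12,\frac12,\frac12)$ have three classes and so are not adjacent. Take $z$ isolated nodes, and cover the other $n-z$ nodes by disjoint triangles and at most two disjoint edges. By Remark 1, this graph attains the bound. □
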